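\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fl}{Fl}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\ }

\begin{document}
\begin{frontmatter}

\title{The Exact Accuracy Floor of Fixed-Step Single-Bit Resource Allocation over Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the single-bit allocation dynamics of Doostmohammadian and Pequito, $n$ agents each broadcast a sign and take a Laplacian step of fixed size $\tau$. We keep this update, allow the bits to be chosen by any rule, and determine the best accuracy that can be guaranteed. There are three results.

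First, on switching weight-balanced digraphs with weights at most one and degrees at most $\Delta\le n/2$, the optimal worst-case error per agent is exactly $\tau\Delta(n-\Delta)$. Without a degree bound it is $\tau\lfloor n^2/4\rfloor$. On switching undirected graphs it is $\tau(n-1)$, however large the degrees are. In each case one explicit vector gives the optimum for every symmetric convex measure of error.

Second, a local rule that sweeps the threshold of the sign comes within a factor of two of this floor. Given the price of the resource, it needs a clock and no global network parameter.

Third, on a fixed weight-balanced digraph, the optimal error per unit of degree is $2\tau$ times the largest fraction of the weight carried by an acyclic subgraph. On a fixed undirected graph it is $\tau$, and link failures do not increase it.
\end{abstract}

\begin{highlights}
\item Exact optimal accuracy of fixed-step single-bit allocation under switching
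\item A gap of order $n$ between weight-balanced and undirected switching
\item A local anytime-feasible rule within a factor of two of the optimum
\end{highlights}
\end{frontmatter}

\section{Introduction}\label{sec_intro}

Laplacian-gradient methods divide a resource among agents while meeting the total demand at every iteration \cite{xiao,cherukuri,doan}. Doostmohammadian and Pequito \cite{source} reduce each message of such a method to the sign of a local derivative. They consider a fixed step $\tau$ and switching weight-balanced digraphs, and they regard an error of order $\tau$ as unavoidable. The constant in front of $\tau$ determines how small the step must be. Their estimate for a static graph involves $n^2$, the condition number and the Laplacian spectrum, and it is not accompanied by a lower bound.

Errors of this kind have been studied in averaging and load balancing. Sum-preserving quantized updates are analyzed for a fixed graph in \cite{frasca} and for pairwise gossip in \cite{kashyap}. The quantized scheme of \cite{nedic} allows switching but does not preserve the sum. Local token balancing reaches discrepancy $O(\Delta^2\log n/\beta)$ when the working links have edge expansion $\beta$ and degree at most $\Delta$ \cite{ghosh}. For merely connected undirected graphs this gives $O(\Delta^2n\log n)$. Gilbert et al.\ \cite{gilbert} show that algorithms exchanging indivisible load along matchings cannot guarantee balance on dynamic graphs. Single bits suffice for exact averaging with a shrinking quantizer \cite{li}, and for general computation in dynamic networks \cite{blanc}. In those works a bit is not tied to a transfer of fixed size.

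On a fixed graph, updates of fixed size are chip-firing moves. The number of chips that forces a game to halt is governed by feedback arc sets on Eulerian digraphs \cite{bjorner,perrot,kiss}. For undirected graphs, the one-sided covering radius of the Laplacian lattice is known \cite{amini}, as is the representation of chip configurations by orientations \cite{abks}. These results depend on the Laplacian staying the same.

This paper asks: \emph{if the update and the step are fixed, but the bits may be chosen in any way, how close to the optimal allocation can the agents be sure to get?} We call the answer the accuracy floor. To our knowledge it has not been determined before. The contributions are as follows.
\begin{enumerate}
\item \textbf{Exact floor under switching.}
Theorem~\ref{thm_floor} gives the floor for every symmetric convex measure of error. In the maximum norm it is $\tau\Delta(n-\Delta)$ for balanced digraphs of degree at most $\Delta\le n/2$, and $\tau(n-1)$ for undirected graphs. It does not depend on the costs or on the length of the connectivity window.

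\item \textbf{Distributed protocols.}
A swept version of the sign rule attains twice the floor (Theorem~\ref{thm_sweep}). More elaborate single-bit protocols come arbitrarily close to the floor itself (Theorem~\ref{thm_dist}).

\item \textbf{Fixed topologies and link failures.}
Theorem~\ref{thm_static} gives the degree-normalized floor of every fixed balanced digraph. It also shows that, on an undirected graph, link failures that respect uniform connectivity cost nothing in accuracy.
\end{enumerate}
The upper bounds under switching rest on a polytope that absorbs the overshoot of any admissible round. Relative to this polytope, a step of fixed size is as good as the best smaller step.

\paragraph{Outline}
Section~\ref{sec_def} defines the floor. Section~\ref{sec_alg} gives the rules for choosing the bits, and Section~\ref{sec_conv} analyzes them. Section~\ref{sec_app} evaluates the floor for two applications, and Section~\ref{sec_con} lists what remains open.

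\paragraph{Notation}
The agents form the set $\mc V=\{1,\dots,n\}$, with $n\ge2$. For $S\subseteq\mc V$, we write $S^c$ for its complement, $\mb 1_S$ for its indicator, and $\mb v(S)=\sum_{i\in S}v_i$. The decreasing rearrangement of $\mb v$ is $\mb v^\downarrow$. Distances and projections are Euclidean.

\section{Problem Formulation}\label{sec_def}

The agents solve
\begin{equation}
\min_{\mb x\in\mathbb R^n}F(\mb x)=\sum_{i=1}^nf_i(x_i)
\qquad\text{s.t.}\qquad \sum_{i=1}^n x_i=b .
\end{equation}

\begin{ass}[Costs]\label{ass_cost}
Each $f_i$ is strongly convex and has a $\mu$-Lipschitz derivative.
\end{ass}

The minimizer $\mb x^*$ is unique and satisfies $f_i'(x_i^*)=\lambda^*$ for a common price $\lambda^*$. From a feasible $\mb x(0)$, the allocation evolves by
\begin{equation}\label{eq_dyn}
x_i(k+1)=x_i(k)-\tau\sum_jW_{ij}(k)\bigl(\phi_i(k)-\phi_j(k)\bigr),
\qquad \phi_i(k)\in\{-1,+1\}.
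\end{equation}
Here $\phi_i(k)$ is the bit broadcast by agent $i$, and $W_{ij}(k)\ge0$ is the weight of the link from $j$ to $i$, with $W_{ii}(k)=0$. In \cite{source}, $\phi_i$ is the sign of $f_i'(x_i)$.

A \emph{bit rule} is any deterministic choice of $\pmb\phi(k)$ as a function of the costs, $\mb x(0)$ and $W(0),\dots,W(k-1)$. It may be centralized and have unlimited memory. As in \cite{source}, the bits of a round do not depend on the links of that round.

\begin{defn}[Accuracy floor]
For a class $\mc C$ of graph sequences and a function $\Phi:\mathbb R^n\to\mathbb R$, let
\[
\Fl(\mc C,\Phi)=\inf_{\text{bit rules}}\ \sup_{\mb x(0),\;W(\cdot)\in\mc C}\ \limsup_{k\to\infty}\ \Phi(\mb x(k)-\mb x^*),
\]
where $\mb x(0)$ ranges over feasible allocations.
\end{defn}

\subsection{Network Model and Graph Preliminaries}

Let $d_i=\sum_jW_{ij}$ and $L=\operatorname{diag}(d_i)-W$. Let $w(X,Y)$ be the total weight of the links from $X$ to $Y$. Fix $a\in(0,1]$ and an integer $B\ge1$.

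\begin{ass}[Network]\label{ass_net}
Every $W(k)$ is balanced, meaning that $\sum_jW_{ij}(k)=\sum_jW_{ji}(k)$ for all $i$. Nonzero weights are at least $a$. The links of any $B$ consecutive rounds form a strongly connected digraph.
\end{ass}

Both assumptions hold throughout. We study three classes of sequences:
\begin{itemize}
\item $\mc D_\Delta$, for an integer $\Delta\ge1$: all $W_{ij}(k)\le1$ and all $d_i(k)\le\Delta$;
\item $\mc U$: every $W(k)$ is symmetric with entries at most one;
\item $\mc U_{\overline W}$: every $W(k)$ is symmetric and entrywise at most $\overline W$, the matrix of a fixed connected undirected graph with weights at least $a$.
\end{itemize}
The last class models link failures on a given topology.

Balance keeps every iterate feasible. Fix a feasible reference point $\hat{\mb c}$, which is $\mb x^*$ unless stated otherwise. With $\mb y=(\mb x-\hat{\mb c})/(2\tau)$ and $S=\{i:\phi_i=+1\}$, the dynamics become
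\begin{equation}\label{eq_y}
\mb y(k+1)=\mb y(k)-\mb u(k),\qquad \mb u(k)=L(k)\mb 1_{S(k)},
\end{equation}
and $\mb y$ has zero sum. The entries of $\mb u$ are
\begin{equation}\label{eq_u}
u_i=w(S^c,\{i\})\ge0\quad(i\in S),\qquad
u_i=-w(S,\{i\})\le0\quad(i\notin S).
\end{equation}
Thus a round moves the amount $t=\mb u(S)=-\mb u(S^c)$ from $S$ to $S^c$. If a link joins these two sets, then $t\ge a$. Otherwise $\mb u=\mb 0$.

\begin{defn}[Staircase]
For $1\le m<n$, let $\gamma_m=\min\{m,n-m,\Delta\}$ for the class $\mc D_\Delta$, and $\gamma_m=1$ for the class $\mc U$. The \emph{staircase} $\mb z$ is the zero-sum vector with $z_m-z_{m+1}=\gamma_m$. Its partial sums are $P_m=z_1+\dots+z_m$, with $P_0=P_n=0$.
\end{defn}

Since $\gamma_m=\gamma_{n-m}$, we have $z_1=-z_n=\frac12\sum_m\gamma_m$.

\subsection{Majorization and Base Polytopes}

For vectors with equal sums, write $\mb v\prec\mb y$ if each partial sum of $\mb v^\downarrow$ is at most the corresponding partial sum of $\mb y^\downarrow$. A set function $g$ is submodular if $g(S)+g(T)\ge g(S\cap T)+g(S\cup T)$. When $g(\emptyset)=g(\mc V)=0$, its base polytope is
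\[
\mc B(g)=\{\mb v:\ \mb v(\mc V)=0,\ \ \mb v(T)\le g(T)\text{ for all }T\subseteq\mc V\}.
\]
A set $T$ is \emph{tight} for $\mb v$ if $\mb v(T)=g(T)$.

\begin{lem}[Standard facts \cite{marshall,fujishige}]\label{lem_std}
(i) For vectors with equal sums, the following are equivalent: $\mb v\prec\mb y$; $\mb v$ is a convex combination of permutations of $\mb y$; and $\sum_i(v_i-\theta)_+\le\sum_i(y_i-\theta)_+$ for every real $\theta$.

(ii) For every chain of subsets of $\mc V$, there is a point of $\mc B(g)$ for which all members of the chain are tight.
\end{lem}

Each class is assigned a submodular function $g$. For $\mc D_\Delta$ and $\mc U$ we take $g(T)=P_{|T|}$, which is submodular because $P_m$ is concave in $m$. Its base polytope is
\[
\Pi=\{\mb v:\mb v\prec\mb z\}.
\]
For $\mc U_{\overline W}$ we take $g(T)=\frac12\overline w(T,T^c)$, computed with the weights $\overline W$. Counting links gives
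\begin{equation}\label{eq_cut}
g(S)+g(T)-g(S\cap T)-g(S\cup T)=\overline w(S\setminus T,T\setminus S).
\end{equation}

\begin{lem}[Projection]\label{lem_proj}
Let $\mb y$ have zero sum, let $\mb v$ be its projection onto a base polytope $\mc B(g)$, and let $\mb r=\mb y-\mb v$ be the residual. Then every set $\{i:r_i>\theta\}$ is tight for $\mb v$. The largest gap between consecutive entries of $\mb r^\downarrow$ is at least $2\|\mb r\|_2/n^{3/2}$.
\end{lem}
\begin{proof}
The point $\mb v$ maximizes $\mb r^\top\mb v'$ over $\mb v'\in\mc B(g)$, and
\[
\mb r^\top\mb v'=\int_{\mathbb R}\mb v'(\{i:r_i>\theta\})\,d\theta
\le\int_{\mathbb R}g(\{i:r_i>\theta\})\,d\theta .
\]
By Lemma~\ref{lem_std}(ii) this bound is attained. Hence it is attained at $\mb v$, which forces tightness. If the largest gap is $h$, the entries of $\mb r$ lie in an interval of length $nh$. They have mean zero, so $\|\mb r\|_2^2\le n(nh/2)^2$.
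\end{proof}

\section{The Projection Rule and the Swept-Sign Algorithm}\label{sec_alg}

The \emph{projection rule} uses the whole state. It computes the residual $\mb r$ of $\mb y(k)$ with respect to the polytope $\mc B(g)$ of the class. If $\mb r=\mb 0$, it sets $S(k)=\emptyset$. Otherwise, $S(k)$ consists of the agents whose residuals lie above the first largest gap of $\mb r^\downarrow$.

Algorithm~\ref{alg_sweep} is local. Each agent evaluates its derivative at a shifted point and broadcasts the result of comparing it with a common price $\lambda$.

\begin{algorithm}[ht]
\textbf{Input at agent $i$:} $\tau$, $f_i$, $x_i(0)$, a common price $\lambda$\;
\For{sweep size $J=1,2,\dots$}{
\For{$\ell=-J,\dots,J$}{
\For{$J$ consecutive rounds}{
broadcast $+1$ if $f_i'(x_i-4\tau\ell)>\lambda$, and $-1$ otherwise\;
update $x_i$ by \eqref{eq_dyn}\;
}}}
\caption{Swept-Sign Resource Allocation}\label{alg_sweep}
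\end{algorithm}

Let $c_i(\lambda)=(f_i')^{-1}(\lambda)$. The reference point $\hat{\mb c}$ of Algorithm~\ref{alg_sweep} is the projection of $\mb c(\lambda)$ onto the feasible hyperplane. Writing $\hat{\mb c}=\mb c(\lambda)-2\tau\theta_0\mb 1$, the algorithm selects
\begin{equation}\label{eq_thr}
S(k)=\{i:y_i(k)>2\ell+\theta_0\}.
\end{equation}

\paragraph{Relation to earlier techniques}
Choosing an action from the projection onto a target set is Blackwell's approachability idea \cite{blackwell}. Here it is applied to the state itself, with steps that do not shrink. Lemma~\ref{lem_proj}, and the majorization of residuals used below, belong to the theory of minimum-norm bases \cite{fujishige}. Bounds linear in $n$ for greedy transfers chosen against an adversary also occur in the carpool problem \cite{ajtai}.

\paragraph{Initialization}
If the costs are translates of one function, then $\mb c(\lambda)-\mb x^*$ is a multiple of $\mb 1$. In that case $\hat{\mb c}=\mb x^*$ for every $\lambda$, and no initialization is needed. In general the price can be found by the usual bisection (see, e.g., \cite{xing}), using single bits.

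\begin{lem}[Finding the price]\label{lem_price}
Suppose the agents know their labels, $n$, $B$ and a number $\Gamma\ge\max_i|f_i'(x_i(0))|$. For any $\varepsilon>0$, finitely many single-bit rounds suffice to agree on a price with $\|\mb c(\lambda)-\mb x^*\|_1\le\varepsilon$. The point $\hat{\mb c}$ is then within distance $\varepsilon$ of both $\mb c(\lambda)$ and $\mb x^*$.
\end{lem}
\begin{proof}
In a \emph{flood}, some agents send $+1$ from the start, and each of the others sends $-1$ until it receives $+1$, and $+1$ afterwards. A nonempty proper set of senders of $+1$ grows within $B$ rounds. After $(n-1)B$ rounds, everyone therefore knows whether anyone started. By successive floods, the agents can take turns announcing integers in a self-delimiting code.

The function $Z(\lambda)=\sum_i(c_i(\lambda)-x_i(0))$ is continuous and increasing, and vanishes at $\lambda^*\in[-\Gamma,\Gamma]$. The differences $c_i(\lambda)-x_i^*$ share one sign, so $|Z(\lambda)|=\|\mb c(\lambda)-\mb x^*\|_1$. At each bisection step, the agents announce their terms to within $\varepsilon/(4n)$. They stop if the announced total has absolute value at most $\varepsilon/2$. Otherwise that total has the sign of $Z(\lambda)$, and they halve the bracket. Continuity forces termination. The procedure uses only $f_i$ and $x_i(0)$, so \eqref{eq_dyn} may run throughout.
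\end{proof}

\section{Accuracy and Convergence Analysis}\label{sec_conv}

The analysis has four parts. We first show that switching can defend the staircase against any bits (Lemmas~\ref{lem_hub} and~\ref{lem_trap}). We then show that $\mc B(g)$ absorbs every round (Lemmas~\ref{lem_absorb} and~\ref{lem_descent}), which gives Theorem~\ref{thm_floor}. Distributed protocols are treated third, and fixed topologies last.

\begin{lem}[Concentrated transfers]\label{lem_hub}
Let $i\in S$ and $j\notin S$, and let $t$ be an integer with $1\le t\le\gamma_{|S|}$. In each of the classes $\mc D_\Delta$ and $\mc U$, there is an admissible strongly connected graph with unit weights for which $L\mb 1_S=t(\mb 1_{\{i\}}-\mb 1_{\{j\}})$.
\end{lem}
\begin{proof}
For $\mc D_\Delta$, split $S\setminus\{i\}$ into $t$ parts, at most one of them empty. This is possible because $t\le|S|$. For each part, draw a directed path from $i$ to $j$ whose interior vertices are that part. In the same way, draw $t$ paths from $j$ to $i$ through $S^c\setminus\{j\}$.

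No link is repeated, and the graph is strongly connected. The in- and out-degrees are $t\le\Delta$ at $i$ and $j$, and one elsewhere. All in-neighbors of $i$ lie in $S^c$, and all in-neighbors of $j$ lie in $S$. Every other agent has its in-neighbor on its own side. The claim follows from \eqref{eq_u}.

For $\mc U$ we have $t=1$. Take an undirected path that visits all of $S$, crosses from $i$ to $j$, and then visits the rest of $S^c$.
\end{proof}

The next lemma adapts the idea of re-sorting a path that carries a linear load profile \cite{gilbert}. That idea accounts for gaps of size one. The larger gaps come from the directed graphs of Lemma~\ref{lem_hub}.

\begin{lem}[The staircase persists]\label{lem_trap}
Consider $\mc D_\Delta$ or $\mc U$. Let $\mb y\in\mb z+\mathbb Z^n$ satisfy $\mb z\prec\mb y$. For every $S$, there is an admissible strongly connected graph with unit weights such that $\mb y-L\mb 1_S$ has the same two properties.
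\end{lem}
\begin{proof}
If $S$ is empty or equals $\mc V$, nothing moves, and a directed ring or an undirected path will do. Otherwise, label the agents so that $y_1\ge\dots\ge y_n$, and put $Q_m=y_1+\dots+y_m$. All entries of $\mb y$ and $\mb z$ lie in $z_1+\mathbb Z$, so each $Q_m-P_m$ is a nonnegative integer. Integrality is preserved by unit weights. It therefore suffices to find, for each $m$, a set of $m$ agents whose new sum is at least $P_m$.

\step{Case 1: $S$ is not an initial segment.}
There are $j<i$ with $i\in S$ and $j\notin S$. Use Lemma~\ref{lem_hub} to move one unit from $i$ to $j$. No initial segment loses anything.

\step{Case 2: $S=\{1,\dots,m\}$ and $Q_m\ge P_m+1$.}
Move one unit from $m$ to $m+1$. Only the initial segment of length $m$ changes its sum, which stays at least $P_m$.

\step{Case 3: $S=\{1,\dots,m\}$ and $Q_m=P_m$.}
Move $\gamma_m$ units from $m$ to $m+1$. Initial segments of other lengths keep their sums. The new sum of $\{1,\dots,m-1,m+1\}$ is
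\[
Q_{m-1}+Q_{m+1}-Q_m+\gamma_m\ \ge\ P_{m-1}+P_{m+1}-P_m+\gamma_m\ =\ P_m .\qedhere
\]
\end{proof}

For the converse, we must control rounds that move resource among many agents at once.

\begin{lem}[Absorption]\label{lem_absorb}
Let $\mb u=L\mb 1_S$ for a graph admissible in the class under consideration.
\begin{enumerate}
\item[(i)] In all three classes, if $\mb v\in\mc B(g)$ and $S$ is tight for $\mb v$, then $\mb v-\mb u\in\mc B(g)$.
\item[(ii)] In $\mc D_\Delta$ and $\mc U$, if $\mb v\in2\Pi$ and $v_i\ge v_j$ for all $i\in S$ and $j\notin S$, then $\mb v-\mb u\in2\Pi$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $T\subseteq\mc V$; we check the constraint for $T$. Put
\[
p=|S\setminus T|,\quad q=|T\setminus S|,\quad s=|S\cap T|,\quad e=n-s-p-q .
\]

\step{Step 1: The gain of $T$.}
By the signs in \eqref{eq_u} and $\mb u(\mc V)=0$,
\begin{equation}\label{eq_two}
-\mb u(T)\le-\mb u(T\setminus S),\qquad
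-\mb u(T)=\mb u(T^c)\le\mb u(S\setminus T).
\end{equation}
If $pq=0$, then $T$ gains nothing and we are done. Assume $p,q\ge1$.

For a symmetric graph, the links between $S\cap T$ and $T\setminus S$ cancel, so
\begin{equation}\label{eq_sym}
-\mb u(T)=w(S,T\setminus S)-w(S^c,S\cap T)\le w(S\setminus T,T\setminus S).
\end{equation}
In $\mc D_\Delta$ and $\mc U$, let $\gamma_*=\min\{\gamma_m:s<m<s+p+q\}$. We claim that
\begin{equation}\label{eq_gain}
-\mb u(T)\le pq\,\gamma_* .
\end{equation}
For $\mc U$ this follows from \eqref{eq_sym}. For $\mc D_\Delta$ we have $\gamma_*=\min\{s+1,e+1,\Delta\}$. By \eqref{eq_u} and \eqref{eq_two}, the gain is at most each of
\[
q(s+p)\le pq(s+1),\qquad p(e+q)\le pq(e+1),\qquad q\Delta\le pq\Delta .
\]
This proves \eqref{eq_gain}.

\step{Step 2: Proof of (i).}
Since $\mb v(T)=\mb v(S\cap T)+\mb v(S\cup T)-\mb v(S)$ and $S$ is tight,
\[
g(T)-\mb v(T)\ge g(S)+g(T)-g(S\cap T)-g(S\cup T).
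\]
For $\mc U_{\overline W}$, the right side is at least $-\mb u(T)$ by \eqref{eq_cut} and \eqref{eq_sym}. For the other classes it equals $\sum_{j=1}^q(z_{s+j}-z_{s+p+j})$. This is at least $pq\gamma_*$, and \eqref{eq_gain} applies.

\step{Step 3: Proof of (ii).}
The average of $\mb v$ on $T\setminus S$ is at most its average on $S\setminus T$. Hence
\[
\mb v(T)\le\frac{p\,\mb v(S\cap T)+q\,\mb v(S\cup T)}{p+q}
\le2\,\frac{pP_s+qP_{s+p+q}}{p+q}.
\]
Also,
\begin{align*}
P_{s+q}-\frac{pP_s+qP_{s+p+q}}{p+q}
&=\frac1{p+q}\sum_{j=1}^q\sum_{l=q+1}^{p+q}(z_{s+j}-z_{s+l})\\
&\ge\frac{\gamma_*}{p+q}\sum_{j=1}^q\sum_{l=q+1}^{p+q}(l-j)=\frac{pq\gamma_*}{2}.
\end{align*}
Thus $\mb v(T)\le2P_{|T|}-pq\gamma_*$, and \eqref{eq_gain} finishes the proof.
\end{proof}

\begin{lem}[Descent]\label{lem_descent}
Let $K$ be a base polytope and let $\mb u=L\mb 1_S$. Let $\mb v$ be the projection of a zero-sum vector $\mb y$ onto $K$, and suppose that $\mb v-\mb u\in K$. Let $\mb r$ and $\mb r'$ be the residuals of $\mb y$ and $\mb y-\mb u$.
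\begin{enumerate}
\item[(i)] We have $\mb r'\prec\mb r$, and in particular $\|\mb r'\|_2\le\|\mb r\|_2$.
\item[(ii)] If $\mb u\ne\mb 0$ and $r_i-r_j\ge h>0$ for all $i\in S$ and $j\notin S$, then
\[
\|\mb r'\|_2^2\le\|\mb r\|_2^2-h\min\{a,h/2\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $T=\{i:r'_i>\theta\}$. By Lemma~\ref{lem_proj}, $T$ is tight for $\mb y-\mb u-\mb r'$. The point $\mb y-\mb u-\mb r=\mb v-\mb u$ also lies in $K$, so $\mb r'(T)\le\mb r(T)$. Therefore
\[
\sum_i(r_i'-\theta)_+=\mb r'(T)-\theta|T|\le\sum_i(r_i-\theta)_+ ,
\]
and Lemma~\ref{lem_std}(i) applies.

(ii) Let $t=\mb u(S)\ge a$. By \eqref{eq_u}, $\mb r^\top\mb u\ge ht$ and $\|\mb u\|_2^2\le2t^2$. For every $\eta\in[0,1]$, convexity gives $\mb v-(1-\eta)\mb u\in K$. Hence
\[
\|\mb r'\|_2^2\le\|\mb r-\eta\mb u\|_2^2\le\|\mb r\|_2^2-2h\eta t+2(\eta t)^2 .
\]
Choose $\eta$ so that $\eta t=\min\{a,h/2\}$.
\end{proof}

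Rates are expressed through the function
\[
\omega(D)=\min\{D/n^3,\ a/n^{3/2}\}.
\]

\begin{theorem}[Exact floor under switching]\label{thm_floor}
The following hold for all costs and all $\tau$, $a$ and $B$.
\begin{enumerate}
\item[(i)] \emph{(Lower bound)} Consider $\mc D_\Delta$ or $\mc U$, and let $\mb x(0)=\mb x^*+2\tau\mb z$. For every bit rule, there is an admissible sequence of strongly connected graphs such that $2\tau\mb z\prec\mb x(k)-\mb x^*$ for all $k$.
\item[(ii)] \emph{(Upper bound)} In all three classes, and from every feasible start, the projection rule makes $D(k)=\dist(\mb y(k),\mc B(g))$ nonincreasing, with
\begin{equation}\label{eq_rate}
D(k+B)\le D(k)-\omega(D(k)).
\end{equation}
\item[(iii)] \emph{(The floor)} For $\mc C=\mc D_\Delta$ or $\mc C=\mc U$, and every convex function $\Phi$ that is invariant under permutations,
\[
\Fl(\mc C,\Phi)=\Phi(2\tau\mb z).
\]
In particular,
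\[
\Fl(\mc U,\|\cdot\|_\infty)=\tau(n-1),\qquad
\Fl(\mc D_\Delta,\|\cdot\|_\infty)=
\begin{cases}
\tau\Delta(n-\Delta),&\Delta\le n/2,\\
\tau\lfloor n^2/4\rfloor,&\Delta>n/2.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\step{Step 1: Proof of (i).}
Apply Lemma~\ref{lem_trap} in every round. The rule is deterministic, so this defines one fixed sequence of graphs.

\step{Step 2: Proof of (ii).}
By Lemma~\ref{lem_proj}, the set chosen by the rule is tight for the projection. Lemmas~\ref{lem_absorb}(i) and~\ref{lem_descent}(i) then show that $D$ is nonincreasing.

Suppose $D=D(k)>0$. The state, and hence the chosen set $S$, stays the same until a link joins $S$ and $S^c$. This happens within $B$ rounds. Lemma~\ref{lem_descent}(ii), with $h=2D/n^{3/2}$, gives
\[
D(k+B)^2\le D^2-2D\,\omega(D)\le(D-\omega(D))^2 .
\]

\step{Step 3: Proof of (iii).}
By Lemma~\ref{lem_std}(i), $\mb v\prec\mb y$ implies $\Phi(2\tau\mb v)\le\Phi(2\tau\mb y)$. Part (i) thus gives $\Fl\ge\Phi(2\tau\mb z)$. By \eqref{eq_rate}, the projection rule drives $\mb y(k)$ to the compact set $\Pi$. Since $\Phi$ is continuous, the reverse inequality follows.

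Finally, $\|2\tau\mb z\|_\infty=\tau\sum_m\gamma_m$. For $\Delta\le n/2$,
\[
\sum_{m=1}^{n-1}\min\{m,n-m,\Delta\}=\sum_{t=1}^{\Delta}(n-2t+1)=\Delta(n-\Delta).
\]
A larger $\Delta$ gives the same staircase as $\lfloor n/2\rfloor$.
\end{proof}

\begin{rem}[Cost residual]
For feasible $\mb x$ we have $F(\mb x)-F(\mb x^*)\le\frac\mu2\|\mb x-\mb x^*\|_2^2$, with equality for quadratic costs of curvature $\mu$. The optimal worst-case residual is therefore exactly $2\mu\tau^2\|\mb z\|_2^2$. For $\mc U$ and $\mc D_1$, this equals $\mu\tau^2n(n^2-1)/6$.
\end{rem}

\begin{rem}[Why direction matters]
In an undirected graph, two agents exchange resource only over their own link. In a balanced digraph, an agent's change is determined by its in-links alone. Many links can then combine into one large transfer between two agents, as in Lemma~\ref{lem_hub}. Balance is as good as symmetry for feasibility, but its floor can be about $n/4$ times larger.
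\end{rem}

\subsection{Distributed Protocols}

\begin{theorem}[The swept sign attains twice the floor]\label{thm_sweep}
Run Algorithm~\ref{alg_sweep} on a sequence in $\mc D_\Delta$ or $\mc U$. Let $D(k)=\dist(\mb y(k),2\Pi)$, with $\mb y$ measured from $\hat{\mb c}$. Then $D(k)$ is nonincreasing. If a sweep starts at distance $D$ and its size satisfies
\begin{equation}\label{eq_J}
J\ge B,\qquad 2J\ge|\theta_0|+2z_1+D,
\end{equation}
then it ends at distance at most $D-\omega(D)/8$. Consequently, for every permutation-invariant norm,
\[
\limsup_{k\to\infty}\|\mb x(k)-\mb x^*\|\le2\,\|2\tau\mb z\|+\|\hat{\mb c}-\mb x^*\| .
\]
\end{theorem}
\begin{proof}
Let $\mb v(k)$ be the projection of $\mb y(k)$ onto $2\Pi=\mc B(2g)$, and let $\mb r(k)$ be the residual.

\step{Step 1: No threshold does harm.}
If $y_i>y_j$, then $v_i\ge v_j$. Otherwise, exchanging $v_i$ and $v_j$ would give a closer point of $2\Pi$. By \eqref{eq_thr}, Lemma~\ref{lem_absorb}(ii) applies in every round. Lemma~\ref{lem_descent}(i) gives $\mb r(k+1)\prec\mb r(k)$, so $D(k)$ is nonincreasing.

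For $k\ge k_0$ we have $\mb r(k)\prec\mb r(k_0)$. Summation by parts then gives $(\mb r^\downarrow(k_0)-\mb r^\downarrow(k))^\top\mb r^\downarrow(k)\ge0$, and hence
\begin{equation}\label{eq_stab}
\|\mb r^\downarrow(k_0)-\mb r^\downarrow(k)\|_2^2\le D(k_0)^2-D(k)^2 .
\end{equation}

\step{Step 2: Without progress, an interval stays empty.}
Let a sweep satisfying \eqref{eq_J} start at round $k_0$, with $D=D(k_0)>0$. Let the largest gap of $\mb r^\downarrow(k_0)$ lie between positions $m$ and $m+1$. Denote its length by $h$ and its midpoint by $\rho$.

Suppose the squared distance falls by less than $h^2/16$ over the sweep. By \eqref{eq_stab}, each entry of $\mb r^\downarrow$ then moves by less than $h/4$. Throughout the sweep, the set $T(k)=\{i:r_i(k)>\rho\}$ has $m$ elements, and its residuals exceed all the others by at least $h/2$.

By Lemma~\ref{lem_proj}, $\mb v(T)=2P_m$. The constraints for $T\setminus\{i\}$ and $T\cup\{j\}$ give $v_i\ge2z_m$ for $i\in T$, and $v_j\le2z_{m+1}$ for $j\notin T$. Thus, throughout the sweep,
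\[
y_i(k)>\rho+2z_m\quad(i\in T(k)),\qquad
y_j(k)<\rho+2z_{m+1}\quad(j\notin T(k)).
\]

\step{Step 3: The sweep visits that interval.}
The interval $[\rho+2z_{m+1},\rho+2z_m]$ has length $2\gamma_m\ge2$, and $|\rho|\le D$. By \eqref{eq_J}, it contains a threshold $2\ell+\theta_0$ with $|\ell|\le J$. During the $J\ge B$ rounds with this threshold, $S(k)=T(k)$. The state is constant until a link joins this set to its complement, which happens within $B$ rounds. Lemma~\ref{lem_descent}(ii) then gives a fall of at least $\frac h2\min\{a,h/4\}$.

Whether or not the supposition of Step 2 holds, the squared distance therefore falls by at least
\[
\min\{h^2/16,\ ah/2\}\ge D\,\omega(D)/4,
\]
where we used $h\ge2D/n^{3/2}$. So the distance falls by at least $\omega(D)/8$. All sufficiently large $J$ satisfy \eqref{eq_J}, and hence $D(k)\to0$. The bound on the norm follows from Lemma~\ref{lem_std}(i).
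\end{proof}

\begin{rem}[The sweep cannot be omitted]\label{rem_source}
Take $n=4$, $f_i(x)=x^2/2$, $b=0$ and $\mb x(0)=(R,\tau,-\tau,-R)$ with $R>0$. Alternate between the undirected unit-weight paths $1$--$2$--$3$--$4$ and $1$--$3$--$2$--$4$. Under the plain sign rule, agents $2$ and $3$ exchange their values in every round, and agents $1$ and $4$ never move. The error stays at least $R$, however large $R/\tau$ is. The cost is constant along this orbit, so for large $R$ the strict descent estimate in \cite[Theorem~1(i)]{source} fails already in the first round. No result of \cite{source} is used here.
\end{rem}

The factor of two can be removed in either of two ways. A \emph{pause} is a round in which all agents exchange bits but skip the update. In Lemma~\ref{lem_trap} it acts as a round with $S=\emptyset$, so the lower bound holds with pauses. The lower bound also holds for every realization of a randomized protocol, provided the graph may depend on the current bits.

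\begin{theorem}[Distributed attainment of the floor]\label{thm_dist}
Consider $\mc D_\Delta$ or $\mc U$. Suppose the agents know the class, $a$, and the data of Lemma~\ref{lem_price}. Let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $B=1$, there is a deterministic distributed single-bit protocol with pauses for which $\limsup_k\dist(\mb x(k)-\mb x^*,2\tau\Pi)\le\varepsilon$.
\item[(ii)] For every $B$, there is a distributed single-bit protocol with private coins and no pauses whose allocation almost surely becomes constant, with
\[
\|\mb x-\mb x^*\|_\infty\le2\tau z_1+3\varepsilon .
\]
This holds even if the graphs depend on all past and current bits.
\end{enumerate}
\end{theorem}
\begin{proof}
\step{Part (i).}
Measure $\mb y$ from $\mb x^*$, and fix $\delta>0$ with $2\delta<a/n^{3/2}$. The agents first apply Lemma~\ref{lem_price} with accuracy $\tau\delta$. Before each update, they use pauses to announce rounded values of $x_i-c_i(\lambda)$. After centering and scaling, they all hold the same zero-sum vector $\tilde{\mb y}$, with $\|\tilde{\mb y}-\mb y\|_2\le\delta$. They then perform one round with the set that the projection rule assigns to $\tilde{\mb y}$.

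Apply \eqref{eq_rate} to $\tilde{\mb y}$. The map $D\mapsto D-\omega(D)$ is nondecreasing and $1$-Lipschitz, so the true distances to $\Pi$ before and after the round satisfy
\[
D'\le D-\omega(D)+2\delta .
\]
Hence $\limsup D\le2n^3\delta$. It remains to take $4\tau n^3\delta\le\varepsilon$.

\step{Part (ii).}
Apply Lemma~\ref{lem_price} with accuracy $\varepsilon$, and measure $\mb y$ from $\hat{\mb c}$. By \eqref{eq_rate}, there is a number $N$ such that $N$ rounds of the projection rule take every $\mb y$ with $\dist(\mb y,2\Pi)\le1$ to within $\varepsilon/(2\tau)$ of $\Pi$. Epoch $j=1,2,\dots$ has three stages:
\begin{enumerate}
\item The agents with $|x_i-c_i(\lambda)|>2\tau z_1+2\varepsilon$ start a flood. If there are none, nothing moves, and everyone sends $-1$ from then on.
\item The agents perform $j^2$ sweeps, each of size $j^2$.
\item For $N$ rounds, each agent sends independent fair bits.
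\end{enumerate}
Stages 1 and 3 increase $\dist(\mb y,2\Pi)$ by at most a constant, and stage 2 does not increase it. This distance is thus $O(j)$ in epoch $j$. By Theorem~\ref{thm_sweep}, there is a deterministic $j_0$ such that stage 2 brings it to at most one in every epoch $j\ge j_0$.

In stage 3, the bits agree with the projection rule in all $N$ rounds with conditional probability $2^{-nN}$. When they do, no agent starts the next flood. The protocol therefore stops almost surely. The stopping test and $\|\mb c(\lambda)-\mb x^*\|_\infty\le\varepsilon$ give the bound.
\end{proof}

Part (ii) is an existence result: the bound it gives on the expected time is exponential.

\subsection{Fixed Topologies and Link Failures}

For a fixed strongly connected balanced digraph $W$, let $M=\sum_id_i$, and let $\alpha M$ be the largest weight of an acyclic subgraph. For any ordering of the agents, both the forward links and the backward links are acyclic. Hence $1/2\le\alpha<1$, and $\alpha=1/2$ when $W$ is symmetric. Put $\|\mb e\|_d=\max_i|e_i|/d_i$.

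\begin{theorem}[Floor of a given topology]\label{thm_static}
\leavevmode
\begin{enumerate}
\item[(i)] For the constant sequence $W$, the floor in the norm $\|\cdot\|_d$ is $2\tau\alpha$.
\item[(ii)] With the degrees $d_i$ of $\overline W$, we have $\Fl(\mc U_{\overline W},\|\cdot\|_d)=\tau$.
\end{enumerate}
\end{theorem}

Steps 1 and 2 below are the classical chip-firing arguments \cite{bjorner,perrot,kiss}, written for real weights. Step 3 makes the bound two-sided.

\begin{proof}
\step{Step 1: Lower bound in (i).}
Order the agents so that the forward links have weight $\alpha M$, and set
\[
y_i(0)=\sum_{j<i}W_{ij}-\alpha d_i .
\]
This vector has zero sum. Every later state is $\mb y(0)-L\pmb\xi$ for some $\pmb\xi\in\mathbb Z^n$. Let $i$ be the first maximizer of $\pmb\xi$. Then $(L\pmb\xi)_i\ge\sum_{j<i}W_{ij}$, so $y_i\le-\alpha d_i$.

\step{Step 2: Removing the excess.}
From any start, use $S(k)=\{i:y_i(k)>\alpha d_i\}$. Suppose every agent has belonged to $S$ before round $k$, and let $k_i<k$ be the last round in which $i$ did. Then
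\[
y_i(k)>\alpha d_i-d_i+\sum_{j:\,k_j\ge k_i}W_{ij}
=\alpha d_i-\sum_{j:\,k_j<k_i}W_{ij}.
\]
The links in the last sums form an acyclic subgraph. Summing over $i$ gives $0>0$. So some agent never belongs to $S$.

Each $y_i$ stays at least $\min\{y_i(0),(\alpha-1)d_i\}$, and the sum is zero, so the state is bounded. Suppose some agents belong to $S$ infinitely often. They form a proper subset, so one of them has a link to an agent outside that subset. The state of that agent would be unbounded. Hence $S(k)$ is eventually empty.

\step{Step 3: Removing the deficit.}
Now use $S(k)=\{i:y_i(k)\ge-\alpha d_i\}$. By Step 2 applied to $-\mb y$, eventually $S(k)=\mc V$. In these rounds only agents outside $S$ gain, and each ends the round below $(1-\alpha)d_i\le\alpha d_i$. The upper bounds are preserved, so finally $\|\mb y\|_d\le\alpha$. This proves (i).

\step{Step 4: Proof of (ii).}
The constant sequence $\overline W$ is admissible, so (i) gives the lower bound $\tau$. The constraints for $\{i\}$ and its complement give $|v_i|\le d_i/2$ on $\mc B(g)$. Theorem~\ref{thm_floor}(ii) gives the upper bound.
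\end{proof}

\section{Applications}\label{sec_app}

We evaluate the floors at the network sizes used in \cite{source}, assuming unit weights. The numbers follow from the theorems and are not simulation results.

\subsection{Application to Economic Dispatch}

Table~\ref{tab_edp} concerns $n=1000$ generators with at most ten in-neighbors each. A worst-case guarantee of $1$\,MW is possible with $\tau=0.1$ on a fixed undirected network, even with link failures. If the network may be rewired into any balanced digraph of the same maximum degree, the step must be $990$ times smaller.

\begin{table}[ht]
\centering
\caption{Optimal worst-case error per generator for $n=1000$.}\label{tab_edp}
\smallskip
\begin{tabular}{lc}
\hline
Network & Floor\\
\hline
Fixed undirected $10$-regular graph & $10\tau$\\
The same graph with link failures & $10\tau$\\
Fixed balanced $10$-regular digraph & $20\alpha\tau<20\tau$\\
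Switching undirected graphs & $999\tau$\\
Switching balanced digraphs & $9900\tau$\\
\hline
\end{tabular}
\end{table}

\subsection{Application to CPU Scheduling}

For $n=500$ servers on a fixed directed ring, $\alpha=499/500$ and the floor is $1.996\tau$. If the order of the ring may change from round to round, the floor is $499\tau$, because Lemma~\ref{lem_hub} uses only directed rings when $\Delta=1$. Without penalty terms, the scheduling costs in \cite{source} are translates of one quadratic. Algorithm~\ref{alg_sweep} then needs no price search, and its limiting error is at most $998\tau$ under any such rewiring.

\section{Conclusions and Future Work}\label{sec_con}

Under switching, the best accuracy of fixed-step single-bit allocation is described by one staircase vector. The network can defend this staircase against every choice of bits, and a feedback rule drives the error to the convex hull of its permutations. A local threshold sweep loses at most a factor of two.

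Three questions remain open. For deterministic distributed protocols without pauses, our bounds place the optimal error between the floor and twice the floor. The lower bound does not cover randomized protocols on graph sequences chosen independently of their coins. Finally, for balanced \emph{directed} link failures within a given sparse topology, Theorem~\ref{thm_floor} supplies an upper bound, but we do not know the exact floor.

\end{document}
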